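# Multi-Task Regression with Rare Shared Features: Fundamental Limits and the Optimality of Correlation Screening among Matrix–Vector Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $T$ linear regression tasks, each with $n$ examples, that depend on the same $k$ out of $p$ features. When $k=o(p)$ and $n<k$, the number of tasks needed to find these features has been known at best up to constant factors. For Gaussian designs and coefficients, we determine it with the sharp constant, from $n=1$ up to $n=o(k\log(p/k))$. There are two explicit boundaries. Below $T_{\rm stat}$, no estimator finds a positive fraction of the features, and above it almost all can be found. Above $T_{\rm alg}$, a linear-time screening rule finds almost all of them. The boundaries agree to first order exactly when $n=o(k)$. Otherwise they are separated, and we prove without any complexity assumption that the region between them is hard for algorithms that access the designs through matrix–vector products. At $T_{\rm alg}$, the number of products needed per task falls from order $n$ to one. The argument also gives the sharp matrix–vector threshold for single-task sparse regression.

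## 1 Introduction

Related prediction problems often use the same few features while weighting them differently. A learner can then pool many small datasets to find the features, even if no single dataset suffices. The basic quantitative question is how the number of tasks trades off against the number of examples per task.

For one task, the picture has two thresholds. Let $L=\log(p/k)$, and let $\rho$ be the fraction of response variance explained by the features. For binary coefficients, sufficiently sparse signals and high signal-to-noise ratio, recovery becomes possible at $n=2kL/\log\frac1{1-\rho}$ (Reeves et al., 2019). Correlation screening needs $n=2kL/\rho$, and the gap is believed to be computational (Gamarnik and Zadik, 2022; Bandeira et al., 2022). With many tasks, each new dataset also brings $k$ new unknown coefficients. Where do the two thresholds move, and does the gap survive?

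We answer both questions for independent Gaussian designs and coefficients. The central regime is $n\asymp k$ and $T\asymp L$, where the evidence for one feature is a chi-square statistic with logarithmically many degrees of freedom.

**Contributions**

1. **The fundamental limit.** We prove an all-or-nothing transition at an explicit number of tasks $T_{\rm stat}$. For $n=o(k)$, including $n=1$, it is asymptotic to $4k^2L/(\rho^2n(n+1))$.
2. **Achievability by screening.** A linear-time rule succeeds above an explicit boundary $T_{\rm alg}$. It attains the fundamental limit when $n=o(k)$.
3. **A sharp, unconditional query lower bound.** For $n\gtrsim k$, every algorithm that succeeds below $T_{\rm alg}$ needs $\Omega(kL)$ adaptive matrix–vector products. Up to a constant, this is the number needed to read all the data.

**Significance compared to previous work.** The closest results are those of Ramesh et al. (2021a,b). They show that order $(k/n)^2\log p$ tasks are necessary and sufficient for exact recovery when $n$ is below $k$, with upper bounds that need $n$ at least polylogarithmic. We treat almost exact recovery, obtain the leading constant, and allow every $n\ge1$.

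Obozinski et al. (2011) find the threshold of the group Lasso for a fixed number of tasks with a common design. Lounici et al. (2011) show that the price of the dimension disappears, up to constants, once $T\gtrsim\log p$. Kolar et al. (2011) study the normal-means version. For $k\asymp p$ and fixed $T$, Reeves and Gastpar (2011) give upper and lower bounds, and Zhu et al. (2017) give replica predictions. To our knowledge, the sharp limits for $k=o(p)$ and growing $T$ were open.

On the computational side, Celentano et al. (2020) give sharp limits for first-order methods with a bounded number of iterations in proportional asymptotics. Our bound allows order $n$ iterations and arbitrary computation between them. Simchowitz et al. (2018) and Braverman et al. (2020) prove matrix–vector lower bounds for PCA and least squares. For single-task sparse regression, the low-degree bound of Bandeira et al. (2022) concerns detection, and it reaches the screening threshold only as $\log k/\log p\to0$. Our bound, in a different computational model, reaches it for all $\log p\le k=o(p)$.

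**Analysis Overview.** Both statistical results follow from one estimate on the likelihoods of subsets of the true support. The upper bound uses the information-density method (Scarlett and Cevher, 2017). The lower bound uses the planting trick, as in Mossel et al. (2023).

For the query bound, Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011) gives the likelihood ratio of the transcript. As in Simchowitz et al. (2018), we restrict it to transcripts whose queries have small overlap with the signal. The main step is to bound it, by convex duality, by the likelihood ratio of a Gaussian sequence model, with a loss only *quadratic* in the overlap. In the sequence model we combine a noncentral chi-square Chernoff bound with a truncation of the radial likelihood ratio. Moryoussef and Kipnis (2026) use this combination with logarithmically many degrees of freedom, and the function $G$ below is a reparametrization of the point where their tail exponent becomes positive.

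**Organization.** Section 2 describes the algorithms, Section 3 the model, and Section 4 the results. All proofs are in the Supplementary Material.

## 2 Pooled Correlation Screening

### 2.1 Feature screening

Task $t\in[T]$ supplies a design $X_t\in\mathbb R^{n\times p}$, with columns $x_{tj}$, and responses $y_t\in\mathbb R^n$. Fix $\kappa\in\{0,1\}$.

*(i) Scoring.* For each $j\in[p]$, compute
$$R_j=\sum_{t=1}^T\big(\langle x_{tj},y_t\rangle^2-\kappa\|x_{tj}\|^2\big).$$

*(ii) Selection.* Return the set $\hat S_{\rm scr}$ of the $k$ highest-scoring features.

This takes $O(nTp)$ operations. The score with $\kappa=0$ is the one used by Ramesh et al. (2021a). The choice $\kappa=1$ is needed only when $n$ is bounded.

### 2.2 Matrix–vector algorithms

A *matrix–vector algorithm* is given $y_1,\dots,y_T$ and the model parameters. In each query it chooses a task $t$ and receives either $X_tw$ (a right query) or $X_t^\top u$ (a left query), for a vector of its choice. Queries may be adaptive and randomized, and all other computation is free.

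Proximal gradient methods for the group Lasso, iterative hard thresholding and approximate message passing each use $O(1)$ queries per task per iteration. Screening with $\kappa=0$ uses one query per task. With $n$ left queries per task, an algorithm sees all the data.

## 3 Shared Rare-Feature Model

### 3.1 Gaussian tasks

Fix $\rho\in(0,1)$ and put $\sigma^2=1-\rho$. The support $S$ is a uniform $k$-subset of $[p]$. The coefficients $\beta_{tj}$ are independent $\mathcal N(0,\rho/k)$ for $j\in S$ and zero otherwise. The responses are
$$y_t=X_t\beta_t+\sigma\zeta_t,\qquad t\in[T],$$
where all entries of the $X_t$ and $\zeta_t$ are independent standard Gaussians.

### 3.2 The likelihood selector

For $U\subseteq[p]$ with $|U|\le k$, define
$$\Sigma_{t,U}=I_n+\frac\rho k\sum_{j\in U}\big(x_{tj}x_{tj}^\top-I_n\big)\succeq\sigma^2I_n .$$
Given $S$ and the designs, $y_t\sim\mathcal N(0,\Sigma_{t,S})$. Write $\phi(\cdot\,;\Sigma)$ for the centered Gaussian density. The maximum likelihood selector $\hat S_{\rm ML}$ maximizes
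$$\Lambda_A=\prod_{t=1}^T\frac{\phi(y_t;\Sigma_{t,A})}{\phi(y_t;I)}\qquad\text{over }|A|=k. \tag{1}$$

### 3.3 Calibration for asymptotic analysis

We let $p\to\infty$, set $L=\log(p/k)$, and assume
$$\log p\le k=o(p),\qquad 1\le n=o(kL),\qquad \delta:=\frac{\sqrt{n(n+1)}}{k}\to\delta_\infty\in[0,\infty]. \tag{2}$$
The condition on $n$ makes both boundaries below tend to infinity. Corollary 5 treats a single task.

## 4 Main Results: Two Phase Transitions and Optimality of Screening

### 4.1 The recovery boundaries

Put $\psi(\theta)=-\theta-\log(1-\theta)$ and
$$F(\delta)=F_\rho(\delta)=\max_{0\le\theta<1}\{-\delta\log(1-\rho\theta)-\psi(\theta)\},$$
$$G(\delta)=\max_{0\le\theta<1}\{\delta\rho\theta-\psi(\theta)\}=\rho\delta-\log(1+\rho\delta).$$
The maximizer for $F$ is the unique root in $(0,1)$ of $\theta(1-\rho\theta)=\rho\delta(1-\theta)$. The boundaries are
$$T_{\rm stat}=\frac{2L}{F(\delta)},\qquad T_{\rm alg}=\frac{2L}{G(\delta)}.$$
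Since $-\log(1-x)>x$ on $(0,1)$, we have $F>G$. There are three regimes.

- If $\delta_\infty=0$, then $F\sim G\sim\rho^2\delta^2/2$, so $T_{\rm stat}\sim T_{\rm alg}\sim 4k^2L/(\rho^2n(n+1))$.
- If $0<\delta_\infty<\infty$, the boundaries are different multiples of $L$. For $n=k$ and $\rho=0.9$, they are about $4.07L$ and $7.75L$.
- If $\delta_\infty=\infty$, only the total sample size matters: $nT_{\rm stat}\sim2kL/\log\frac1{1-\rho}$ and $nT_{\rm alg}\sim2kL/\rho$.

Throughout, $\varepsilon\in(0,1)$ is fixed and selectors return $k$ features. Theorems 1–4 assume (2).

### 4.2 Impossibility and recovery at the statistical boundary

**Theorem 1 (Impossibility below $T_{\rm stat}$).** *If $T\le(1-\varepsilon)T_{\rm stat}$, then every selector satisfies $\mathbb E|\hat S\cap S|=o(k)$.*

**Theorem 2 (Recovery above $T_{\rm stat}$).** *If $T=\lceil(1+\varepsilon)T_{\rm stat}\rceil$, then some selector satisfies $|\hat S\cap S|/k\to1$ in probability. One may use maximum likelihood if $\delta_\infty>0$, and screening if $\delta_\infty=0$.*

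### 4.3 Query hardness below the algorithmic boundary

**Theorem 3 (Query hardness below $T_{\rm alg}$).** *Let $\delta_\infty>0$ and $T\le(1-\varepsilon)T_{\rm alg}$. For each $\alpha>0$ there is $c=c(\alpha,\varepsilon,\rho,\delta_\infty)>0$ such that the following holds. If a matrix–vector algorithm makes at most $ckL$ queries and returns a set $\hat S$ and unit vectors $\hat\beta_1,\dots,\hat\beta_T$, then*
$$\mathbb P\Big\{|\hat S\cap S|\ge\alpha k\ \text{ or }\ \max_t\langle\hat\beta_t,\beta_t\rangle^2\ge\alpha\Big\}\to0.$$

### 4.4 Screening succeeds above the algorithmic boundary

**Theorem 4 (Screening above $T_{\rm alg}$).** *Let $T=\lceil(1+\varepsilon)T_{\rm alg}\rceil$. With $\kappa=1$, we have $|\hat S_{\rm scr}\cap S|/k\to1$ in probability. If $n\to\infty$, the same holds with $\kappa=0$.*

Extra tasks can be discarded, so Theorems 2 and 4 give recovery for all larger $T$. When $\delta_\infty>0$, the query complexity of recovery is therefore $\Theta(nT)$ strictly between the boundaries and at most $T$ above them.

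**Corollary 5 (One task).** *Let $T=1$ and $\log p\le k=o(p)$, and let the nonzero coefficients be independent uniform signs times $\sqrt{\rho/k}$. If $n\le(1-\varepsilon)2kL/\rho$, the conclusion of Theorem 3 holds. If $n=\lceil(1+\varepsilon)2kL/\rho\rceil$, one query recovers $k-o_{\mathbb P}(k)$ elements of $S$.*

## 5 Conclusion

Shared features become learnable at a sharp number of tasks. When each task has $o(k)$ examples, screening attains this limit. With larger tasks a gap opens, and closing any fixed part of it takes a constant fraction of the queries needed to read the data. Theorem 3 does not exclude polynomial-time algorithms that make that many queries. We also leave open the sharp constants for exact recovery and for correlated designs.

---

# Supplementary Material

## A Notation and auxiliary facts

"With high probability" means with probability tending to one. Positive constants $C$ and $c'$ may change between lines and do not depend on $p$. Let $\mathbb Q$ be the law under which $(S,\beta)$ has its prior, the designs and responses are standard Gaussian, and these three objects are independent.

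An algorithm may ignore tasks, so in the lower bounds we take $T$ to be the largest integer allowed. Thus $T\to\infty$ and $T=O(k^3)$ in the proofs of Theorems 1–4. If $\delta_\infty>0$, then also
$$n\gtrsim k,\qquad T=O(L),\qquad nT\asymp kL .$$

We use Gaussian concentration for Lipschitz functions, Bernstein's inequality, and three published facts.

**(F1)** (Birgé, 2001, Lemma 8.1.) For $W\sim\chi^2_d(\lambda)$, each of the following events has probability at most $e^{-x}$:
$$W\ge d+\lambda+2\sqrt{(d+2\lambda)x}+2x,\qquad W\le d+\lambda-2\sqrt{(d+2\lambda)x}.$$

**(F2)** (Davidson and Szarek, 2001, Theorem II.13.) For an $n\times m$ standard Gaussian matrix with $m\le n$, each of the events $s_{\min}\le\sqrt n-\sqrt m-x$ and $s_{\max}\ge\sqrt n+\sqrt m+x$ has probability at most $e^{-x^2/2}$.

**(F3)** (Verdú and Shamai, 1999, in our parametrization.) If $X$ is $n\times m$ standard Gaussian, $n/m\to\delta'\in(0,\infty)$ and $\rho_m\to\rho'\in(0,1)$, then
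$$-\tfrac1m\,\mathbb E\log\det\big((1-\rho_m)I+\rho_mXX^\top/m\big)\to F_{\rho'}(\delta').$$

By (F1), Gaussian concentration of the $\ell_6$ norm, and a union bound over tasks, with high probability
$$\max_t\big|\|\beta_t\|^2-\rho\big|\le k^{-1/3},\qquad\max_t\|\beta_t\|_6\le2k^{-1/3}. \tag{3}$$
Given $\beta_t$, we have $y_t\sim\mathcal N(0,(\|\beta_t\|^2+\sigma^2)I)$. Hence, with high probability,
$$\max_t\big|\|y_t\|^2-n\big|=o(n)\ \text{ if }\delta_\infty>0,\qquad\max_t\|y_t\|^2=o(k)\ \text{ if }\delta_\infty=0. \tag{4}$$

## B Likelihoods of partial supports

For $|U|<k$, define $\Lambda_U$ by choosing any $k$-set $A\supset U$ and integrating the columns in $A\setminus U$ out of (1) against the standard Gaussian law. Then $\Lambda_U\prod_t\phi(y_t;I)$ is a probability density in the responses.

Let $\mathcal H$ be generated by $S$, the responses, and the columns in $S$. The remaining columns are independent standard Gaussians given $\mathcal H$, so
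$$\mathbb E[\Lambda_A\mid\mathcal H]=\Lambda_{A\cap S}. \tag{5}$$
For $U\subseteq S$, the number of $k$-sets $A$ with $A\cap S=U$ is at most
$$\binom p{k-|U|}\le e^{k+(k-|U|)L}. \tag{6}$$

**Lemma 6.** *Let $\delta_\infty>0$. For each fixed $\eta>0$, with high probability,*
$$\log\Lambda_U\le\tfrac12|U|TF(\delta)+\eta kL\quad\text{for all }U\subseteq S,\qquad\log\Lambda_S\ge\tfrac12kTF(\delta)-\eta kL .$$

*Proof.* It suffices to prove this with $C\eta$ in place of $\eta$. Fix $S$ and $U\subseteq S$. Put $m=|U|$ and $\nu_t=\|\beta_{t,S\setminus U}\|^2-\rho(k-m)/k$.

Given the columns in $U$ and the $\nu_t$, the responses are independent $\mathcal N(0,\Sigma_{t,U}+\nu_tI)$. The ratio of any other density to this one has conditional mean at most one. By Markov's inequality, outside probability $e^{-\eta kL}$,
$$\log\Lambda_U\le\eta kL-\frac12\sum_t\log\det(\Sigma_{t,U}+\nu_tI)-\frac12\chi_U+\frac12\sum_t\|y_t\|^2,$$
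where $\chi_U\sim\chi^2_{nT}$. For $U=S$ this is an identity without the term $\eta kL$. We estimate the terms in turn.

- By (4), $\sum_t\|y_t\|^2=nT+o(kL)$, on an event that does not depend on $U$.
- By (F1), $|\chi_U-nT|\le\eta kL$ outside probability $2e^{-c'kL}$.
- Bernstein's inequality, applied to each of the $2^T$ sums $\sum_t\pm\nu_t$, gives $\sum_t|\nu_t|\le\eta T$ outside probability $2^Te^{-c'kT}$. Both $\Sigma_{t,U}$ and $\Sigma_{t,U}+\nu_tI$ dominate $\sigma^2I$. Removing the $\nu_t$ therefore changes the sum of log-determinants by at most $\eta nT/\sigma^2$.
- The map $X_{t,U}\mapsto\log\det\Sigma_{t,U}$ has gradient $2(\rho/k)\Sigma_{t,U}^{-1}X_{t,U}$, whose squared Frobenius norm is at most $\rho/\sigma^2$. So $\sum_t\log\det\Sigma_{t,U}$ is within $\eta kL$ of its mean outside probability $2e^{-c'k^2L}$.

Since $k,L,T\to\infty$, the exceptional probabilities that depend on $U$ are $o(2^{-k})$. We may thus take a union bound over $U$. It remains to show, uniformly in $m\le k$, that
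$$-\mathbb E\log\det\Sigma_{t,U}\le mF(\delta)+o(n),\qquad\text{with equality for }m=k .$$
We may pass to a subsequence along which $m/k\to a$. If $a>0$ and $\delta_\infty<\infty$, then (F3) shows that the left side equals
$$k\max_\theta\{-\delta\log(1-a\rho\theta)-a\psi(\theta)\}+o(k).$$
Convexity gives $-\log(1-a\rho\theta)\le-a\log(1-\rho\theta)$, which proves the claim in this case.

Otherwise, use $\Sigma_{t,U}\succeq(1-\rho m/k)I$ to bound the left side by $(m/k)\,n\log\sigma^{-2}$. This is $o(n)$ if $a=0$, and $mF(\delta)+o(n)$ if $\delta_\infty=\infty$. Finally, if $\delta_\infty=\infty$ and $m=k$, Jensen's inequality gives
$$\mathbb E\log\det\Sigma_{t,S}\le n\log\sigma^2+k\log\Big(1+\frac{\rho n}{k\sigma^2}\Big)=n\log\sigma^2+o(n),$$
which is the reverse inequality. ∎

## C Proof of Theorem 1 (Impossibility below $T_{\rm stat}$)

### C.1 The case $\delta_\infty>0$

The density of the data with respect to $\mathbb Q$ is $\bar\Lambda=\binom pk^{-1}\sum_A\Lambda_A$. Hence $\mathbb P\{\bar\Lambda\le e^{-k}\}\le e^{-k}$.

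Fix $\alpha>0$, and let $N$ be the part of $\bar\Lambda$ contributed by sets with $|A\cap S|\ge\alpha k$. Use (5), (6), the bound $\binom pk\ge e^{kL}$, and Lemma 6 with $\eta=\varepsilon\alpha/2$. With high probability,
$$\mathbb E[N\mid\mathcal H]\le(2e)^k\max_{U\subseteq S,\ |U|\ge\alpha k}e^{-|U|L}\Lambda_U\le(2e)^ke^{-\varepsilon\alpha kL/2}.$$
So $N/\bar\Lambda\to0$ in probability. This ratio is the conditional probability that a posterior draw $S'$ has $|S'\cap S|\ge\alpha k$. Since $\alpha$ is arbitrary, $\mathbb E|S'\cap S|=o(k)$.

Let $\pi_j=\mathbb P\{j\in S\mid\text{data}\}$, so that $\mathbb E|S'\cap S|=\mathbb E\sum_j\pi_j^2$. By Cauchy–Schwarz,
$$\mathbb E|\hat S\cap S|=\mathbb E\sum_{j\in\hat S}\pi_j\le\Big(k\,\mathbb E\sum_j\pi_j^2\Big)^{1/2}=o(k).$$

### C.2 The case $\delta_\infty=0$

Draw $J$ uniformly from $S$ and put $U=S\setminus\{J\}$. Let $\mathbb P^\circ$ be the law under which $y_t$ is instead drawn from $\mathcal N(0,\Sigma_{t,U})$. Under $\mathbb P^\circ$, given $U$ and the data, $J$ is uniform on $[p]\setminus U$. With $\ell=\log(d\mathbb P/d\mathbb P^\circ)$, this gives
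$$\frac{\mathbb E|\hat S\cap S|}{k}=\mathbb P\{J\in\hat S\}\le\mathbb P\{\ell>(1-\varepsilon/2)L\}+\frac{k\,e^{(1-\varepsilon/2)L}}{p-k+1}. \tag{7}$$
The last term tends to zero.

Put $\Delta_t=(\rho/k)\Sigma_{t,U}^{-1/2}(x_{tJ}x_{tJ}^\top-I)\Sigma_{t,U}^{-1/2}$. Under $\mathbb P$,
$$\ell=\frac12\sum_t\big(g_t^\top\Delta_tg_t-\operatorname{tr}\Delta_t\big)+\frac12\sum_t\operatorname{tr}\big(\Delta_t-\log(I+\Delta_t)\big),$$
where the $g_t$ are independent standard Gaussian vectors, independent of the designs. The eigenvalues of $\Delta_t$ are at least $-\rho/(k\sigma^2)$. So the second term is at most $(\frac14+o(1))\sum_t\operatorname{tr}\Delta_t^2$.

Gaussian fourth moments give
$$\mathbb E\operatorname{tr}\Delta_t^2=\frac{\rho^2}{k^2}\,\mathbb E\big[(\operatorname{tr}\Sigma_{t,U}^{-1})^2+\operatorname{tr}\Sigma_{t,U}^{-2}\big]=(1+o(1))\rho^2\delta^2 .$$
Here we used that $\|\Sigma_{t,U}-I\|\to0$ in probability by (F2), and that $\|\Sigma_{t,U}^{-1}\|\le\sigma^{-2}$. The latter bound also gives $\mathbb E(\operatorname{tr}\Delta_t^2)^2=O(\delta^4)$.

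By Chebyshev's inequality, the second term of $\ell$ is at most $(1+o_{\mathbb P}(1))T\rho^2\delta^2/4=(1-\varepsilon+o_{\mathbb P}(1))L$. The first term is centered with variance $O(L)$. Thus (7) tends to zero. ∎

## D Proof of Theorem 2 (Recovery above $T_{\rm stat}$)

If $\delta_\infty=0$, then $T_{\rm stat}\sim T_{\rm alg}$, and Theorem 4 applies with $\varepsilon/2$.

Otherwise fix $\alpha>0$. If $|\hat S_{\rm ML}\cap S|\le(1-\alpha)k$, then some $A$ with $|A\cap S|\le(1-\alpha)k$ has $\Lambda_A\ge\Lambda_S$. By Markov's inequality, (5) and (6), the conditional probability of this event given $\mathcal H$ is at most
$$(2e)^k\max_{U\subseteq S,\ |U|\le(1-\alpha)k}e^{(k-|U|)L}\,\frac{\Lambda_U}{\Lambda_S}.$$
By Lemma 6 with $\eta=\varepsilon\alpha/4$, this is at most $(2e)^ke^{-\varepsilon\alpha kL/2}\to0$ with high probability. ∎

## E Proof of Theorem 3 (Query hardness below $T_{\rm alg}$)

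### E.1 Proof roadmap

1. In a Gaussian sequence model, finding $vk$ true features has probability at most $e^{-c_0vkL}$.
2. Under $\mathbb Q$, the transcript is a function of independent Gaussian vectors.
3. While the right queries capture at most $\omega_0$ of each $\|\beta_t\|^2$, the true law is dominated by mean shifts of these vectors. Apart from a cost per query, the loss is $e^{O(\omega_0^2kL)}$.
4. Exceeding $\omega_0$ requires finding order $\omega_0^{3/2}k$ features. For small $\omega_0$, the bound in step 1 outweighs the loss in step 3.

### E.2 The Gaussian sequence model

Since $Tn/k=O(L)$, we can fix $\eta\in(0,1)$ such that, for large $p$,
$$\frac T2\Big\{(1+\eta)^3\frac{\rho n}k-\log\Big(1+\frac{\rho n}k\Big)\Big\}\le(1-\varepsilon/2)L. \tag{8}$$
Put $n'=(1+\eta)n$. The *sequence model* observes $Z_{tj}=\sqrt{n'}\,\beta_{tj}+\mathcal N(0,1)$, with independent noise. Write $Z_j=(Z_{tj})_{t\le T}$.

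**Lemma 7.** *There are $c_0>0$ and an event $\mathcal B$, determined by $(S,\beta)$ and of probability tending to one, with the following property. For fixed $K,v>0$ and all large $p$, every possibly randomized rule $H=H(Z)\subseteq[p]$ with $|H|\le Kk$ satisfies*
$$\mathbb P\{\mathcal B,\ |H\cap S|\ge vk\}\le e^{-c_0vkL}.$$

*Proof.* Put $a=\rho n'/k$. Call $j\in S$ *light* if $n'\sum_t\beta_{tj}^2\le(1+\eta)aT$. Call it *moderate* if $\|Z_j\|^2\le(1+\eta)^2(1+a)T$.

Since $T\to\infty$, with high probability all but $o(k)$ features in $S$ are light. Let $\mathcal B$ be this event, and put $m=\lceil vk/3\rceil$. On the event in the lemma, either $m$ features of $S$ are light but not moderate, or $H$ contains $m$ moderate features of $S$.

Given $\beta$, the variables $\|Z_j\|^2$ are independent noncentral chi-squares. By (F1), a light feature fails to be moderate with probability at most $e^{-c'(1+a)T}\le e^{-c_1L}$, for some $c_1>0$. The first alternative therefore has probability at most $2^ke^{-c_1mL}$.

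For the second alternative, integrate out the coefficients. A feature in $S$ then has $Z_j\sim\mathcal N(0,(1+a)I_T)$. Its likelihood ratio against a null feature is
$$(1+a)^{-T/2}\exp\Big(\frac{a\|Z_j\|^2}{2(1+a)}\Big).$$
By (8), this is at most $e^{(1-\varepsilon/2)L}$ when $j$ is moderate.

List $S$ in random order as $J_1,\dots,J_k$. If $Z_{J_1},\dots,Z_{J_m}$ are replaced by null vectors, then $(J_1,\dots,J_m)$ is independent of $Z$ given the other indices. In that model, all $m$ indices lie in $H$ with probability at most $(Kk/(p-k))^m$. Changing measure and summing over $m$-subsets of $[k]$ bounds the second alternative by $2^k(2Ke^{-\varepsilon L/2})^m$.

Since $L\to\infty$, the lemma holds with $c_0=\min(c_1,\varepsilon/2)/4$. ∎

From now on we include (3) in $\mathcal B$.

### E.3 Gaussian representation of the transcript

Our bounds are uniform over deterministic algorithms, so we fix the random seed. We let the algorithm begin with the left queries $y_t/\|y_t\|$ and end with the right queries $\hat\beta_t$. It then makes at most $q=\lfloor ckL\rfloor+2T$ queries. After Gram–Schmidt and removal of redundant queries, the left queries $u_1,u_2,\dots$ of each task are orthonormal, and so are its right queries $w_1,w_2,\dots$.

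We omit the task index when discussing a single task. At a given time, let $V$ and $W$ be the spans of the left and right queries answered so far, with dimensions $d$ and $m$. Set
$$\hat X=X-P_V^\perp XP_W^\perp,\qquad b=(\langle w_l,\beta\rangle)_{l\le m},\qquad\omega=\|b\|^2 .$$

Under both $\mathbb P$ and $\mathbb Q$, adjoin for each task an independent standard Gaussian array $(e_{il})$. When $u_i$ or $w_l$ is queried, define respectively
$$g_i=P_W^\perp X^\top u_i+\sum_{l\le m}e_{il}w_l,\qquad f_l=P_V^\perp Xw_l+\sum_{i\le d}e_{il}u_i,$$
using the spaces at that moment. Indices $i\le n$ and $l\le p$ that are never reached receive fresh standard Gaussian vectors. Let $E=(e_{il})_{i\le d,\,l\le m}$. Let $\mathcal F_N$ be generated by $S$, $\beta$, the responses, the arrays, and the first $N$ answers.

**Lemma 8.**

*(a) Under $\mathbb Q$, given $\mathcal F_N$, the matrices $X_t-\hat X_t$ are independent. Each is distributed as $P_V^\perp\tilde XP_W^\perp$ with $\tilde X$ standard Gaussian.*

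*(b) Under $\mathbb Q$, all vectors $g_{t,i}$ and $f_{t,l}$ are independent standard Gaussians, independent of $(S,\beta,y)$. The transcript is a function of $(y,g,f)$.*

*(c) At any time after the initial queries,*
$$\hat X\beta=\sum_{i\le d}\langle g_i,\beta\rangle u_i+h,\qquad h=\sum_{l\le m}b_lf_l-\sum_{i\le d}(Eb)_iu_i,\qquad h\perp y .$$

*Proof.* (a) We use induction on $N$. The next query is determined by the past. A left query $u$ reveals exactly $u^\top(X-\hat X)$, which is conditionally independent of $(I-uu^\top)(X-\hat X)$. Right queries are symmetric.

(b) By (a), the first summand of $g_i$ is conditionally standard Gaussian on $W^\perp$. The second uses array entries not used before, so it is an independent standard Gaussian on $W$. The same holds for $f_l$. Thus each new vector is standard Gaussian given $(S,\beta,y)$ and the earlier vectors, and its index is determined by them. Multiplying these conditional densities gives the product law.

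A left query adds $u_i(P_W^\perp g_i)^\top$ to $\hat X$, and a right query adds $(P_V^\perp f_l)w_l^\top$. Each answer can be read from the updated $\hat X$, which proves the second claim.

(c) Summing these updates gives
$$\hat X=\sum_iu_ig_i^\top+\sum_lf_lw_l^\top-\sum_{i,l}e_{il}u_iw_l^\top .$$
This yields the formula for $\hat X\beta$. Since $u_1=y/\|y\|$ precedes every right query, $\langle f_l,u_1\rangle=e_{1l}$. Hence $\langle h,u_1\rangle=0$. ∎

### E.4 A bound on the likelihood ratio

For each task, put
$$\xi=\max_{1\le m\le n}\big(\sqrt n-\sqrt m-s_{\min}(f_1,\dots,f_m)\big)_+ .$$
By (F2), $\mathbb Q\{\xi>x\}\le ne^{-x^2/2}$, and therefore
$$\mathbb E_{\mathbb Q}\,e^{\xi^2/4}\le1+n. \tag{9}$$

**Lemma 9.** *On $\mathcal F_N$, the density $d\mathbb P/d\mathbb Q$ is a product $\prod_tD_t$. Suppose that the initial queries have been made, that (3) and (4) hold, and that a task has $\omega\le1/2$. Then there is $\gamma\in\mathbb R^d$ with $\|\gamma\|^2\le\|y\|^2+n\omega$ such that*
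$$\begin{aligned}\log D\le{}&\sum_{i\le d}\Big(\gamma_i\langle g_i,\beta\rangle-\tfrac12\gamma_i^2\|\beta\|^2\Big)+d\log\tfrac1\sigma+\tfrac12n\omega^2\\&+\omega\sqrt n\,(\sqrt m+\xi)+\sqrt{n\omega}\,\|Eb\|+o(n),\end{aligned}$$
*where the $o(n)$ term is uniform over tasks and times.*

*Proof.* The full likelihood ratio is $\prod_t\phi(y_t-X_t\beta_t;\sigma^2I)/\phi(y_t;I)$. Put $s^2=\sigma^2+\|\beta\|^2=1+o(1)$. Taking the conditional expectation by Lemma 8(a) gives
$$D=\frac{\phi(r;\Omega)}{\phi(y;I)},\qquad r=y-\hat X\beta,\qquad\Omega=\sigma^2P_V+(s^2-\omega)P_V^\perp .$$
Since $-\log(1-\omega)\le\omega+\omega^2$,
$$-\tfrac12\log\det\Omega\le d\log\tfrac1\sigma+\tfrac n2(\omega+\omega^2)+o(n).$$

For every $z\in\mathbb R^n$, we have $-\frac12r^\top\Omega^{-1}r\le-\langle z,r\rangle+\frac12z^\top\Omega z$. Also $\Omega\preceq s^2I-\|\beta\|^2P_V$. Set $\gamma_i=\langle z,u_i\rangle$. By Lemma 8(c),
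$$\begin{aligned}\tfrac12\|y\|^2-\tfrac12r^\top\Omega^{-1}r\le{}&\sum_i\Big(\gamma_i\langle g_i,\beta\rangle-\tfrac12\gamma_i^2\|\beta\|^2\Big)\\&+\tfrac12\|y-z\|^2+\langle z,h\rangle+\tfrac12(s^2-1)\|z\|^2 .\end{aligned}$$

Choose $z=y-\sqrt{n\omega}\,h/\|h\|$. If $h=0$, replace $h/\|h\|$ by any unit vector orthogonal to $y$. Then $\|\gamma\|^2\le\|z\|^2=\|y\|^2+n\omega$, and the second line above equals $\frac12n\omega-\sqrt{n\omega}\,\|h\|+o(n)$. Finally,
$$\|h\|\ge\sqrt\omega\,(\sqrt n-\sqrt m-\xi)-\|Eb\|,$$
which is trivial when $m>n$. Adding the estimates, the terms $\frac12n\omega+\frac12n\omega-n\omega$ cancel, and the lemma follows. ∎

### E.5 Stopping and change of measure

Fix $\omega_0\in(0,\min(\alpha,1/2))$ with $(1+2\omega_0)^2\le1+\eta$. We will decrease it once more at the end. Let $\mathcal E$ be the event that $|\hat S\cap S|\ge\alpha k$ or that some task ends with $\omega_t>\omega_0$. Since the $\hat\beta_t$ are queried, $\mathcal E$ contains the event in the theorem.

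Stop just before answering the first right query that would make some $\omega_t$ exceed $\omega_0$, or at termination if there is none. This is a bounded stopping time $\tau$, and $\mathcal E\in\mathcal F_\tau$. Below, $d_t,m_t,b_t,E_t,D_t$ are evaluated at $\tau$.

Let $\mathcal G\in\mathcal F_\tau$ be the intersection of $\mathcal B$, (4), and the event $\sum_t\|E_tb_t\|^2\le2\omega_0q$. Under $\mathbb P$, the arrays are independent of $\beta$ and the transcript. The last sum is therefore stochastically at most $\omega_0\chi^2_q$, so $\mathbb P(\mathcal G)\to1$.

For $\gamma=(\gamma_t)_t$ with $\gamma_t\in\mathbb R^{d_t}$, define
$$\Gamma(\gamma)=\exp\sum_t\sum_{i\le d_t}\Big(\gamma_{t,i}\langle g_{t,i},\beta_t\rangle-\tfrac12\gamma_{t,i}^2\|\beta_t\|^2\Big).$$
Sum Lemma 9 over tasks. On $\mathcal G$, Cauchy–Schwarz bounds the terms involving $m_t$ and $E_t$ by $3\omega_0\sqrt{nTq}\le\frac32(\omega_0^2nT+q)$. Hence
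$$\prod_tD_t\le\Gamma(\gamma^*)\exp\Big(2\omega_0^2nT+Cq+\omega_0\sqrt n\sum_t\xi_t+o(nT)\Big), \tag{10}$$
for a random $\gamma^*$ with $\|\gamma_t^*\|^2\le(1+2\omega_0)n$.

We next remove the randomness of $\gamma^*$. The function $\log\Gamma$ is quadratic, and $\|\beta_t\|\le1$ on $\mathcal B$. By Jensen's inequality, $\Gamma(\gamma^*)$ is at most $e^{\omega_0^2nT/2}$ times the average of $\Gamma$ over the product of the balls with centers $\gamma_t^*$ and radius $\omega_0\sqrt n$. These balls lie in the centered balls of radius $\sqrt{n'}$, and the ratio of the product volumes is at most $(2/\omega_0)^q$. There are at most $2^{q+T}$ possible values of $(d_1,\dots,d_T)$.

Using $\mathbb P(\mathcal E\cap\mathcal G)=\mathbb E_{\mathbb Q}[\mathbf 1_{\mathcal E\cap\mathcal G}\prod_tD_t]$, (10) and Fubini's theorem, we obtain
$$\mathbb P(\mathcal E\cap\mathcal G)\le e^{3\omega_0^2nT+C(\omega_0)q+o(nT)}\,\sup_\gamma\mathbb E_{\mathbb Q}\Big[\Gamma(\gamma)\,e^{\omega_0\sqrt n\sum_t\xi_t}\,\mathbf 1_{\mathcal E\cap\mathcal B}\Big].$$
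The supremum is over deterministic dimensions and deterministic vectors with $\|\gamma_t\|^2\le n'$.

For such $\gamma$, the measure $d\mathbb Q_\gamma=\Gamma(\gamma)\,d\mathbb Q$ is a probability law. Under it, $g_{t,i}$ has mean $\gamma_{t,i}\beta_t$ given $\beta$ for $i\le d_t$. The law of $(S,\beta,y,g,f)$ is otherwise unchanged. In particular the $\xi_t$ remain independent and satisfy (9). Cauchy–Schwarz and the inequality $2\omega_0\sqrt n\,\xi\le4\omega_0^2n+\xi^2/4$ give
$$\mathbb P(\mathcal E\cap\mathcal G)\le e^{5\omega_0^2nT+C(\omega_0)q+o(nT)}\,\sup_\gamma\mathbb Q_\gamma(\mathcal E\cap\mathcal B)^{1/2}. \tag{11}$$

### E.6 Reduction to the sequence model and conclusion

Under $\mathbb Q_\gamma$, the transcript can be simulated from the sequence model. Draw $y$, $f$ and the unshifted $g$ vectors independently. Take $g_{t,1},\dots,g_{t,d_t}$ to be the rows of
$$\frac{\gamma_t}{\sqrt{n'}}\,(Z_{t1},\dots,Z_{tp})+\Big(I-\frac{\gamma_t\gamma_t^\top}{n'}\Big)^{1/2}\tilde X_t,$$
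where $\tilde X_t$ is a fresh $d_t\times p$ standard Gaussian matrix. These vectors have the required conditional law, and by Lemma 8(b) they determine the transcript.

For each task, take a $1/2$-net of the unit sphere of its final right space, of size at most $5^q$. For each net vector $w$, put
$$H(w)=\big\{j:|w_j|\ge\tfrac14\sqrt{\omega_0/k}\big\},\qquad|H(w)|\le16k/\omega_0 .$$
If task $t$ ends with $\omega_t>\omega_0$, then some net vector has $\langle w,\beta_t\rangle\ge\sqrt{\omega_0}/2$. On $\mathcal B$ we have $\|\beta_t\|_1\le\sqrt k$, so coordinates outside $H(w)$ contribute at most $\sqrt{\omega_0}/4$ to this inner product. By Hölder's inequality and (3),
$$\frac{\omega_0}{16}\le\|\beta_{t,H(w)}\|^2\le4\Big(\frac{|H(w)\cap S|}{k}\Big)^{2/3}.$$
Thus $|H(w)\cap S|\ge vk$, where $v=\omega_0^{3/2}/512\le\alpha$.

On $\mathcal E\cap\mathcal B$, therefore, either $\hat S$ or one of at most $T5^q$ sets $H(w)$ contains $vk$ elements of $S$. Each is a randomized function of $Z$, so Lemma 7 gives
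$$\mathbb Q_\gamma(\mathcal E\cap\mathcal B)\le(1+T5^q)\,e^{-c_0vkL}.$$
Choose $C_1$ with $nT\le C_1kL$, and recall that $q\le ckL+o(kL)$. After enlarging $C(\omega_0)$, (11) becomes
$$\log\mathbb P(\mathcal E\cap\mathcal G)\le kL\Big(5C_1\omega_0^2-\frac{c_0\,\omega_0^{3/2}}{1024}+C(\omega_0)\,c+o(1)\Big).$$
Neither $c_0$ nor $C_1$ depends on $\omega_0$. Choose $\omega_0$ so that the first two terms have a negative sum, and then choose $c$ small enough that the total stays negative. Since $\mathbb P(\mathcal G)\to1$, we conclude that $\mathbb P(\mathcal E)\to0$. ∎

## F Proof of Theorem 4 (Screening above $T_{\rm alg}$)

Condition on $S$. Put $A_t=y_ty_t^\top-\kappa I$ and
$$\bar R_j=\sum_t\langle x_{tj}x_{tj}^\top-I,\,A_t\rangle .$$
This differs from $R_j$ by a quantity that does not depend on $j$. Let $\mu=T\rho\,n(n+1)/k$, and fix a small $\eta>0$.

### F.1 Useful features

For $j\in S$, we have $\mathbb E[y_ty_t^\top\mid x_{tj}]=I+(\rho/k)(x_{tj}x_{tj}^\top-I)$. Since $\mathbb E\|x_{tj}x_{tj}^\top-I\|_F^2=n(n+1)$, it follows that $\mathbb E\bar R_j=\mu$.

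Write $\langle x_{tj},y_t\rangle=\beta_{tj}\|x_{tj}\|^2+\langle x_{tj},y_t-\beta_{tj}x_{tj}\rangle$. The last inner product is between independent vectors. Each summand of $\bar R_j$ therefore has second moment $O(n^4/k^2+n^2)$, and
$$\frac{\operatorname{Var}\bar R_j}{\mu^2}=O\Big(\frac{1+\delta^{-2}}{T}\Big)\to0 .$$
So all but $o_{\mathbb P}(k)$ features in $S$ have $\bar R_j\ge(1-\eta)\mu$.

### F.2 Null features

For $j\notin S$, condition on the responses. The matrix $A_t$ has eigenvalue $\|y_t\|^2-\kappa$ once and $-\kappa$ with multiplicity $n-1$. For $0<\lambda<1/\max_t\|y_t\|^2$, Chernoff's bound gives
$$2\log\mathbb P\{\bar R_j\ge(1-\eta)\mu\mid y\}\le-\lambda(1-\eta)\mu+\sum_t\Big\{\psi\big(\lambda(\|y_t\|^2-\kappa)\big)+(n-1)\psi(-\lambda\kappa)\Big\}.$$

If $\delta_\infty>0$, take $\lambda=\theta/n$ with $\theta\in(0,1)$ fixed. By (4), the right side is
$$-T\big\{(1-\eta+o(1))\rho\delta\theta-\psi(\theta)\big\}.$$
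Take $\theta$ to be the maximizer for $G(\delta_\infty)$ if $\delta_\infty<\infty$, and close to one otherwise.

If $\delta_\infty=0$, take $\lambda=\rho/k$. By (4), all arguments of $\psi$ tend to zero uniformly, so the sum is $(\frac12+o(1))\lambda^2\sum_t\|A_t\|_F^2$. When $\kappa=1$ or $n\to\infty$, the variable $\|A_t\|_F^2$ has mean $(1+o(1))n(n+1)$ and second moment $O(n^4)$. By Chebyshev's inequality, the right side is $-(1-2\eta+o_{\mathbb P}(1))TG(\delta)$.

In both cases, for $\eta$ small enough, the conditional tail probability is at most $e^{-(1+\varepsilon/2)L}$ with high probability. Since $pe^{-(1+\varepsilon/2)L}=o(k)$, only $o_{\mathbb P}(k)$ null features reach the level $(1-\eta)\mu$.

### F.3 Conclusion

The set of features that reach this level differs from $S$ in $o_{\mathbb P}(k)$ elements. It either contains $\hat S_{\rm scr}$ or is contained in it, and $|\hat S_{\rm scr}|=k$. Hence $|\hat S_{\rm scr}\cap S|=k-o_{\mathbb P}(k)$. ∎

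## G Proof of Corollary 5 (One task)

For the lower bound, we may take $n=\lfloor(1-\varepsilon)2kL/\rho\rfloor$, since an algorithm can ignore rows. Then $nT\asymp kL$, and (3) and the first part of (4) hold. Sections E.3–E.6 use the coefficient prior only through these facts and Lemma 7, so it suffices to check that lemma.

Put $a=\rho n'/k$, and choose $\eta$ so that $(1+2\eta)a/2\le(1-\varepsilon/2)L$. Every feature in $S$ is light. Call $j\in S$ moderate if $|Z_j|\le(1+\eta)\sqrt a$. A feature fails to be moderate with probability at most $2e^{-\eta^2a/2}\le e^{-c_1L}$. A moderate feature has likelihood ratio
$$e^{-a/2}\cosh(\sqrt a\,Z_j)\le e^{(1+2\eta)a/2}\le e^{(1-\varepsilon/2)L}.$$
These are the two estimates used in the proof of Lemma 7, which therefore applies.

For the upper bound, use screening with $\kappa=0$. For $j\in S$, we have $\langle x_j,y\rangle=\beta_j\|x_j\|^2+O_{\mathbb P}(\sqrt n)$. Since $n/k\to\infty$, this gives $\bar R_j=(1+o_{\mathbb P}(1))\mu$. Moreover $G(\delta)/2=(1+\varepsilon+o(1))L$, so Sections F.2 and F.3 apply with $T=1$ and $\delta_\infty=\infty$. ∎
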